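# Shared and Confounded: On the Complete Transportability of Compositions

Claude

*Autonomous unpublished manuscript*

## Abstract

A target domain may reuse the mechanisms of a source domain at other positions, with other parents, and any number of times. Jalaldoust and Bareinboim call the resulting problem circuit transportability. They give a sufficient condition when nothing is confounded and leave confounding open. We give a necessary and sufficient condition that allows arbitrary hidden structure and arbitrary reuse. A query is transportable exactly when each relevant confounded component of the target arises from an identifiable component of the source by rewiring its outside parents. Otherwise the query is undetermined for an open dense set of source distributions. Necessity requires the vocabulary to have at least three more symbols than any component has variables and parents, and this bound is optimal up to an additive constant. The proof yields independent coordinates for causal models with shared mechanisms. These count the $d$ parameters that the source leaves unknown and give the asymptotic cost $d/(2n)$ of learning them from $n$ target samples. The criterion is NP-complete in general and polynomial for components of bounded size.

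## 1 Introduction

A theory of transport should say when source data determine a target quantity, and also when no method can determine it. Both questions are settled if each mechanism stays at its own variable. Complete algorithms exist for causal effects [Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006] and for combining experiments and domains [Bareinboim and Pearl, 2014; Lee et al., 2020; Kivva et al., 2022, 2023].

Compositional generalization requires mechanisms to move. Jalaldoust and Bareinboim [2025] formalize this as *circuit transportability*. Their algorithm learns each mechanism where it occurs in the source and assembles the results along the target graph. It assumes that there are no hidden confounders, and they list the removal of this assumption among the next problems to solve.

Reuse obstructs the usual completeness proofs. These build two indistinguishable models by choosing a mechanism separately for each variable. Under reuse, a choice made at one position is imposed at others, where the source data may expose it. We use a different argument, based on the independence of homomorphism counts. It gives three results.

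1. **A complete criterion** (Section 2). Theorem 2.5 characterizes transportability of conditional and interventional queries under arbitrary reuse and confounding. The same criterion holds whether one asks for transport at every source distribution or at a generic one.
2. **Independent coordinates** (Section 3). Theorem 3.2 parameterizes the source and target distributions by two subsets of one list of free coordinates.
3. **The cost of adaptation** (Section 3). Transportable queries need no target data, and all others have minimax risk $\Theta(1/n)$ even with unlimited source data. Theorem 3.3 gives the constant for predicting whole traces.

**Preliminaries.** The vocabulary is $\mathcal V=\{0,\dots,q-1\}$, with $q\ge2$.

**Definition 1.1 (Circuits and models).** A *library* is a finite set of *modules*. Each module is visible or hidden and has an ordered list of *slots*, each visible or hidden. A *circuit* is a finite acyclic network whose nodes carry modules. Visible slots are filled by visible nodes and hidden slots by hidden nodes. One node may fill several slots.

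A *model* consists of a measurable space $\mathcal H$ and one probability kernel per module, from slot values to an output. Visible values lie in $\mathcal V$ and hidden values in $\mathcal H$. Each node samples from the kernel of its module with independent noise. □

We are given a source circuit and a target circuit over one library, each with at most $T$ nodes. A model induces laws $P^{\rm src}$ and $P^\star$ on their visible nodes. It is *positive* if both laws are strictly positive. Let $\mathcal S$ be the set of source laws of positive models.

An ordinary confounder is a hidden node without slots. Positions declared to share a mechanism carry the same module. Several sources form one circuit by disjoint union. To intervene on a variable, give it a new module without slots, and in the target also condition on it. It therefore suffices to study queries $P^\star(\mathbf y\mid\mathbf x)$ for disjoint sets $\mathbf Y\neq\emptyset$ and $\mathbf X$ of visible target nodes.

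The query is *transportable at* $P^{\rm src}\in\mathcal S$ if all positive models with this source law agree on the table $P^\star(\mathbf y\mid\mathbf x)$. It is *transportable* if this holds throughout $\mathcal S$.

## 2 Circuit Transportability under Confounding

**Example 2.1 (Motivating example).** Let $q=10$, and let $U,U_1,U_2$ be independent hidden variables with a common law. Omitting private noise, the two domains are
$$
\begin{aligned}
\text{source:}\quad & X\gets f(U), && M\gets m(X), && Y\gets g(M,U);\\
\text{target:}\quad & X\gets f(U_1), && Y_1\gets g(X,U_1), && Y_2\gets g(Y_1,U_2).
\end{aligned}
$$
Composing the regression $P^{\rm src}(y\mid m)$ with itself is wrong in general. Nevertheless,
$$
P^\star(y_2\mid x)=\sum_{y_1}P^{\rm src}(Y=y_1\mid x,M=x)\sum_{x'}P^{\rm src}(x')\,P^{\rm src}(Y=y_2\mid x',M=y_1).
$$
The first factor moves $f$ and $g$ together with their confounder, and connects $X$ to the slot that $M$ filled. The second factor isolates $g$ by summing out $X$. □

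**Example 2.2 (Matching every module is not enough).** Now let one confounder act twice, so that $U_2=U_1$. Every target module still occurs in the source. However, the source never shows two copies of $g$ responding to one confounder. Theorem 2.5 implies that the query is not transportable. □

The unit of transport is thus a group of modules together with their hidden causes. For a visible node $V$, let $H(V)$ be the set of hidden nodes that reach $V$ by a directed path through hidden nodes only. For a set $A$ of visible nodes, we use the following terms.

- The *body* of $A$ is $A\cup\bigcup_{V\in A}H(V)$.
- The *parents* of $V$ are the visible nodes that fill a slot in the body of $\{V\}$, and $V$ is their *child*.
- The *scope* of $A$ consists of $A$ and the parents of its nodes.
- The *districts* of $A$ are the components of the graph on $A$ that joins $V,V'$ when $H(V)\cap H(V')\ne\emptyset$.

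The districts of a circuit are those of its set of visible nodes. Throughout, $s$ is the largest size of the scope of a district in either circuit.

Let $Q[A](\mathbf v)$ be the probability that $A$ outputs $\mathbf v_A$ when every visible slot in its body is held at the value prescribed by $\mathbf v$. This depends only on the scope of $A$. It is the product of $Q[D]$ over the districts $D$ of $A$, since their bodies are disjoint. If $A$ contains all visible nodes, it is the joint law.

Two identities of Tian and Pearl [2002] follow. List $A$ in causal order as $V_1,V_2,\dots$ and put $A_i=\{V_1,\dots,V_i\}$. If $V\in A$ has no child in $A$, and $D$ is a district of $A$, then
$$
Q[A\setminus\{V\}]=\sum_v Q[A],\qquad\quad Q[D]=\prod_{i:\,V_i\in D}\frac{Q[A_i]}{Q[A_{i-1}]}.\tag{1}
$$

**Definition 2.3 (Intrinsic sets).** The districts of a circuit are *intrinsic*. If $D$ is intrinsic and $V\in D$ has no child in $D$, the districts of $D\setminus\{V\}$ are intrinsic. No other sets are intrinsic. □

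By (1), a positive joint law determines $Q[D]$ for every intrinsic $D$.

**Definition 2.4 (Folding).** Let $D$ and $D^\star$ be sets of visible source and target nodes. A *folding* is a map $\varphi$ from the body and scope of $D$ to the target nodes such that:

1. $\varphi$ restricts to a module-preserving bijection between the bodies of $D$ and $D^\star$;
2. if $p$ fills slot $i$ of a node $u$ in the body of $D$, then $\varphi(p)$ fills slot $i$ of $\varphi(u)$.

We say that $D^\star$ is *covered* if some intrinsic source set folds onto it. □

A folding may merge outside parents or send them into $D^\star$, as $M\mapsto X$ does in Example 2.1. It may neither merge nor split confounders.

Only some target districts affect the query. Take the districts of the set of visible ancestors of $\mathbf X\cup\mathbf Y$, including $\mathbf X\cup\mathbf Y$ itself. Link two of them if their scopes share a node outside $\mathbf X$. A district is *relevant* if it meets $\mathbf Y$ or is joined by a chain of links to one that does. Let $\mathbf W$ be the set of nodes outside $\mathbf X$ that lie in a relevant scope. The other districts involve no node of $\mathbf W$ and cancel on conditioning, so
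$$
P^\star(\mathbf y\mid\mathbf x)=\frac{R(\mathbf y,\mathbf x)}{\sum_{\mathbf y'}R(\mathbf y',\mathbf x)},\qquad
R(\mathbf y,\mathbf x)=\sum_{\mathbf v_{\mathbf W\setminus\mathbf Y}}\ \prod_{D^\star\text{ relevant}}Q^\star[D^\star](\mathbf v).\tag{2}
$$

> **Algorithm 1: Fold-TR**
>
> **Input:** the two circuits, $\mathbf X$, $\mathbf Y$ and $P^{\rm src}$.
>
> 1. For each relevant district $D^\star$, find a folding $\varphi$ of an intrinsic source set $D$ onto it. If there is none, return FAIL.
> 2. Compute $Q^{\rm src}[D]$ by (1), and set $Q^\star[D^\star](\mathbf v)=Q^{\rm src}[D](\mathbf v\circ\varphi)$.
> 3. Return (2).

**Theorem 2.5 (Fold-TR is complete).** *Let $q\ge s+3$. The query is transportable if and only if every relevant district is covered. More precisely:*

*(a) If every relevant district is covered, Fold-TR returns the query in every positive model. This holds for all $q\geq2$.*

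*(b) Otherwise, there is an open dense subset of $\mathcal S$ at each point of which the query takes a continuum of values.*

*The same statements hold if $\mathcal H$ is required to be finite.*

Appendix A contains the proofs. The theorem shows that the classical identities and the substitution in Step 2 account for all transport. A small source can determine arbitrarily deep targets. It cannot determine a query with a relevant district larger than all of its own districts.

Without hidden nodes, and with distinct parents at each source node, the criterion says that every relevant module occurs in the source. Hence the condition of Jalaldoust and Bareinboim [2025] becomes necessary once irrelevant nodes are discarded.

**Example 2.6 (The vocabulary bound is needed).** Let $g$ have $q+1$ visible slots, filled by root nodes that all carry one module. For each pair of slots, the source has a copy of $g$ in which just these two slots share a root. The target has one copy with distinct roots, and the query is its output given these roots. No folding exists. Yet any $q+1$ symbols contain a repetition, so the source reveals the whole table of $g$. Here $q=s-2$. □

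**Proposition 2.7 (Complexity).** *For $q\ge s+3$, deciding transportability is NP-complete. It takes time $T^{b+O(1)}$ if every relevant body has at most $b$ nodes.*

## 3 Few-shot Learning under Confounding

When transport fails, we want to know how much remains to be learned. We measure this by describing a district through its values alone, forgetting which variables supplied them.

**Definition 3.1 (Cells).** A *cell* is a finite nonempty set of nodes carrying modules, with these properties:

- hidden slots are filled by hidden nodes of the cell, forming a connected acyclic network;
- every hidden node is an ancestor of a visible node;
- every visible slot has a *slot label* in $\mathcal V$, and every visible node has an *output* in $\mathcal V$.

We identify isomorphic cells and consider only cells with at most $T$ nodes. In a model, $F_c$ is the probability of the outputs of $c$ when its visible slots are held at their labels.

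The *pivot* of $c$ is the least symbol that is not a slot label, or $0$ if there is none. The cell is *basic* if no output equals its pivot. □

A district $D$ of any set of visible nodes and an assignment $\mathbf v$ define a cell $c(D,\mathbf v)$ on the body of $D$. It satisfies $F_{c(D,\mathbf v)}=Q[D](\mathbf v)$. We call it a *source cell* if $D$ is intrinsic in the source, and a *target cell* if $D$ is intrinsic in the target.

Let $\mathcal B$ be the set of basic cells, and let $\mathcal B^{\rm src}$ and $\mathcal B^\star$ be the basic source and target cells. Write $\theta=(F_c)_{c\in\mathcal B}$, and let $\mathcal K\subseteq\mathbb R^{\mathcal B}$ be the set of values of $\theta$ over positive models.

**Theorem 3.2 (Independent coordinates).** *Let $q\ge s+1$.*

*(a) The interior of $\mathcal K$ in $\mathbb R^{\mathcal B}$ is dense in $\mathcal K$.*

*(b) The law $P^{\rm src}$ is a polynomial function of $\theta_{\mathcal B^{\rm src}}$. Conversely, $\theta_{\mathcal B^{\rm src}}$ is a rational function of $P^{\rm src}$, defined at every positive law. The same holds for $P^\star$ and $\theta_{\mathcal B^\star}$.*

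Thus the source model has dimension $|\mathcal B^{\rm src}|$, and this parameterization captures all of its polynomial equality constraints. The number of target parameters that the source leaves free is
$$
d=|\mathcal B^\star\setminus\mathcal B^{\rm src}|.
$$

The *risk* of a predictor $\mu$ is its excess log-loss $\mathbb E_{\mathbf X}\,\mathrm{KL}\big(P^\star(\cdot\mid\mathbf X)\,\|\,\mu(\cdot\mid\mathbf X)\big)$. Consider learners that know both circuits, know $P^{\rm src}$ exactly, and see $n$ samples of all visible target nodes. Let $\mathcal R_n$ be their minimax expected risk over positive models with source law $P^{\rm src}$.

**Theorem 3.3 (Fast/slow).** *Let $q\ge s+3$.*

*(a) Suppose the query is transportable, and every configuration of the scope of each source district has probability at least $\epsilon$. Put $L=\log(2Tq^s/\delta)$. With $N\ge CL/\epsilon$ source samples, for an absolute constant $C$, and with no target samples, the plug-in version of Fold-TR has risk*
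$$
O\!\left(\frac{(2s)^{2s}\,T^2L}{\epsilon N}\right)
$$
*with probability at least $1-\delta$.*

*(b) If the query is not transportable, then $\mathcal R_n=\Theta(1/n)$ at each point of an open dense subset of $\mathcal S$.*

*(c) Let the query be the whole target law, and suppose some target district is not covered. On an open dense subset of $\mathcal S$,*
$$
\liminf_{n\to\infty} n\,\mathcal R_n\ge d/2 .
$$
*At every model interior to $\mathcal K$, maximum likelihood matches this constant: $2n$ times its risk converges in law to $\chi^2_d$. For fixed circuits, $d=\Theta(q^{s^\star})$ as $q\to\infty$, where $s^\star$ is the largest scope size of an uncovered target district.*

The method also gives an algebraic test for small vocabularies.

**Proposition 3.4 (Any vocabulary).** *For every $q\ge2$, a rank computation decides which of two alternatives holds. Either the query takes finitely many values at each point of an open dense subset of $\mathcal S$, or it takes a continuum of values at each point of a dense subset.*

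## 4 Conclusions

Under confounding, the reusable parts of a source are its intrinsic sets, and folding is the only way to reuse them. This gives a complete algorithm for circuit transportability above a vocabulary bound that is optimal up to an additive constant. When the algorithm fails, the basic target cells that are missing from the source count the parameters left to learn.

## A Proofs

Let $u$ be a visible node of a cell $c$. Write $c[u\gets a]$ for the cell in which the output of $u$ is changed to $a$, with all slot labels unchanged. Write $c-u$ for the result of deleting $u$ and every hidden node that then has no visible descendant. Since kernels are normalized,
$$
\sum_{a\in\mathcal V}F_{c[u\gets a]}=\prod_{c'\text{ component of }c-u}F_{c'} .\tag{3}
$$
An empty product equals one.

We will use the following observation twice. Suppose $c=c(D,\mathbf v)$ is a source cell and $u$ has no child in $D$. Then $u$ fills no slot in the body of $D$, so changing $\mathbf v$ at $u$ changes only that output. Hence **every cell in (3) is again a source cell**.

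Let $\mathcal C_0$ be the set of cells with no output equal to $0$. Their slot labels are unrestricted. Put $\zeta=(F_c)_{c\in\mathcal C_0}$.

**Lemma A.1.** *For $q\ge2$, the set of values of $\zeta$ over positive models is contained in the closure of its interior in $\mathbb R^{\mathcal C_0}$.*

*Proof.* A *partial model* consists of a finite set $\mathcal H$ and sub-probability kernels, with visible outputs in $\mathcal V\setminus\{0\}$. We complete it to a model by adding a hidden state $\bot$. Missing mass goes to $\bot$ for hidden modules and to $0$ for visible ones. A module that receives $\bot$ outputs $\bot$ or $0$ with certainty.

Every hidden node of a cell has a visible descendant. So for $c\in\mathcal C_0$, assignments that use $\bot$ contribute nothing. Thus $F_c$ is the sum, over assignments of the hidden nodes to $\mathcal H$, of the product of the sub-probability kernels.

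*Step 1: the functions $F_c$, for $c\in\mathcal C_0$, are linearly independent on partial models.* Fix $c\in\mathcal C_0$ and give each of its nodes $u$ a small weight $\alpha_u>0$. Let $\mathcal H$ be the set of hidden nodes of $c$. Each node $u$ specifies one entry of the kernel of its module. The inputs of this entry are the slot labels of $u$ and the hidden nodes filling its hidden slots. The output of the entry is the output of $u$ if $u$ is visible, and $u$ itself otherwise. Starting from zero kernels, add $\alpha_u$ to this entry for every $u$.

In the resulting partial model, every $c'\in\mathcal C_0$ satisfies
$$
F_{c'}=\sum_{h:c'\to c}\ \prod_{u\in c'}\alpha_{h(u)} .
$$
The sum is over maps that preserve modules, labels, outputs and the filling of hidden slots. A bijective map of this kind is an isomorphism. The monomial $\prod_{u\in c}\alpha_u$ therefore occurs in $F_c$ and in no other $F_{c'}$. So $F_c$ has coefficient zero in any linear relation.

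*Step 2: a family of full rank.* Let $c_1,\dots,c_k$ be the cells of $\mathcal C_0$ that have hidden nodes. By Step 1, there are partial models $M_1,\dots,M_k$ for which the matrix $(F_{c_i}(M_j))$ is invertible.

Take the disjoint union of their hidden sets $\mathcal H_j$, and choose $w_j>0$ with $\sum_jw_j<1$. A hidden module without hidden slots uses $w_j$ times its kernel in $M_j$ to produce outputs in $\mathcal H_j$. A module with hidden slots uses its kernel in $M_j$ if all its hidden inputs lie in $\mathcal H_j$. It uses the zero kernel if they lie in different parts.

Since a cell is connected, a contributing assignment puts all its hidden nodes in one part. Hence
$$
F_{c_i}=\sum_jw_j^{\,r_i}F_{c_i}(M_j),
$$
where $r_i\ge1$ is the number of hidden nodes of $c_i$ without hidden slots. At $w_1=\dots=w_k=\omega$, the Jacobian is $\operatorname{diag}(r_i\omega^{r_i-1})\,(F_{c_i}(M_j))$, which is invertible.

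Each remaining cell of $\mathcal C_0$ is a single visible node without hidden slots. Its probability is a kernel entry that can be varied freely and affects no other coordinate. Append these entries to $w$. We obtain models $M(w)$, for $w$ in an open subset of $\mathbb R^{|\mathcal C_0|}$, such that $\zeta(M(w))$ is polynomial in $w$ and has an invertible Jacobian at some point $w^0$.

*Step 3: density.* Let $M$ be any positive model. Define $M_t(w)$ on the product of the hidden spaces of $M$ and $M(w)$. Hidden modules act independently on the two coordinates. A visible module uses its kernel from $M$ with probability $1-t$ and its kernel from $M(w)$ with probability $t$.

For $t<1$ this model is positive, since its laws are at least $(1-t)^T$ times those of $M$. The vector $\zeta(M_t(w))$ is polynomial in $(t,w)$. Its Jacobian determinant in $w$ at $w^0$ is a polynomial in $t$ that is nonzero at $t=1$. It is therefore nonzero for all small $t>0$. By the inverse function theorem, $\zeta(M_t(w^0))$ is an interior point for these $t$. It tends to $\zeta(M)$ as $t\to0$. □

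If $M$ has a finite hidden space, so does $M_t(w)$. All the arguments below therefore apply equally to models with finite $\mathcal H$.

### A.1 Proof of Theorem 3.2

**(a)** Solve (3) for the term $a=0$. Induction on the number of visible nodes, and then on the number of zero outputs, shows that every $F_c$ is a polynomial in $\zeta$. Changing an output does not change the pivot. So the same induction, with the pivot in place of $0$, shows that every $F_c$ is a polynomial in $\theta$.

Hence $\theta=\Phi(\zeta)$ and $\zeta=\Psi(\theta)$ for polynomial maps $\Phi$ and $\Psi$. Exchanging $0$ and the pivot among the outputs is a bijection between $\mathcal C_0$ and $\mathcal B$, so the two spaces have equal dimension.

By Lemma A.1, $\Psi\circ\Phi$ is the identity on a nonempty open set, and hence everywhere. Thus $\Phi$ has an invertible Jacobian everywhere and is an open map. Lemma A.1 now gives (a).

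**(b)** A source cell $c(D,\mathbf v)$ has at most $s<q$ distinct slot labels, so its pivot is not a slot label. If a node $u$ outputs the pivot, then $u$ fills no slot in the body, and so it has no child in $D$. By the observation after (3), eliminating this output introduces only source cells.

The induction in (a) therefore expresses the probability of every source cell as a polynomial in $\theta_{\mathcal B^{\rm src}}$. Each entry of $P^{\rm src}$ is a product of such probabilities. Conversely, (1) computes the probability of each source cell from $P^{\rm src}$ by sums, products and ratios of positive numbers. The argument for the target is identical. □

### A.2 Proof of Theorem 2.5

**(a)** A folding is an isomorphism from $c(D,\mathbf v\circ\varphi)$ to $c(D^\star,\mathbf v)$. So Step 2 of the algorithm is correct, and (2) gives the query.

**(b)** By Lemma A.1, each $F_c$ is a unique polynomial in $\zeta$, and (3) is an identity of polynomials. We may therefore evaluate $F_c$ and $R$ at any $\zeta\in\mathbb R^{\mathcal C_0}$, whether or not a model realizes it. We first find two such points that agree on the source and disagree on the query. We then pass to actual models.

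*Step 1: a cell missing from the source.* Let $D^\star$ be relevant and uncovered. Its scope lies in $\mathbf W\cup\mathbf X$ and meets $\mathbf W$. Since $q-2\ge s+1$, we can split $\mathcal V\setminus\{0,1\}$ into nonempty sets $\mathcal V_W$ and $\mathcal V_X$ and choose an assignment $\mathbf v^\star$ such that:

- $\mathbf v^\star$ maps $\mathbf W$ into $\mathcal V_W$ and $\mathbf X$ into $\mathcal V_X$;
- $\mathbf v^\star$ is injective on the scope of $D^\star$.

Put $c^\star=c(D^\star,\mathbf v^\star)$. Suppose that $c^\star$ were isomorphic to a source cell $c(D,\mathbf v)$. For each node $p$ in the scope of $D$, the value $\mathbf v(p)$ occurs in this cell. So there is a unique node $\varphi(p)$ in the scope of $D^\star$ with $\mathbf v^\star(\varphi(p))=\mathbf v(p)$.

The isomorphism preserves outputs, so it agrees with $\varphi$ on $D$. It preserves slot labels, so $\varphi$ respects visible slots. Together, $\varphi$ and the isomorphism form a folding, a contradiction. Thus $c^\star$ is not a source cell. This argument used only the injectivity of $\mathbf v^\star$ on the scope.

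*Step 2: two points.* For $\eta>0$ and $\tau\in\{1,2\}$, define $\zeta^\tau$ as follows. Let $c\in\mathcal C_0$.

- If $c$ has a slot label $0$, put $\zeta^\tau_c=0$.
- If the labels and outputs of $c$ include both $1$ and a symbol of $\mathcal V_W$, put $\zeta^\tau_c=0$.
- Otherwise let $k$ be the number of outputs of $c$ in $\mathcal V_X$. Put $\zeta^\tau_c=\tau\eta^k$ if $c=c^\star$, and $\zeta^\tau_c=\eta^k$ if not.

Both points have the following property.

> $(\ast)$ Suppose a visible node $u$ of a cell $c$ has nonzero output, and $u$ or one of its hidden ancestors has a slot label $0$. Then $F_c(\zeta^\tau)=0$.

To see this, induct on the number of zero outputs. If there are none, the first rule applies. Otherwise apply (3) at a node with output $0$. Each other term on the left has fewer zero outputs and still satisfies the hypothesis. So does the component containing $u$ on the right. All of these vanish, which proves $(\ast)$.

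*Step 3: the points agree on all source cells.* We show that $F_{c(D,\mathbf v)}(\zeta^\tau)$ does not depend on $\tau$. Induct on $|D|$, and then on the number of zero nodes of $D$. There are three cases.

- Some nonzero node of $D$ has a zero parent. Then the value is $0$ by $(\ast)$.
- The first case fails and $D$ has no zero node. Then the value is a coordinate of $\zeta^\tau$. By Step 1 it is not the coordinate $c^\star$.
- The first case fails and $D$ has a zero node. The last such node in causal order has no child in $D$. Applying (3) at this node expresses the value through source cells to which the induction hypothesis applies.

*Step 4: the points disagree on the query.* Put $\mathbf x=\mathbf v^\star_{\mathbf X}$, $\mathbf y=\mathbf v^\star_{\mathbf Y}$ and $\mathbf y'=(1,\dots,1)$. Write $R=R(\mathbf y,\mathbf x)$ and $R'=R(\mathbf y',\mathbf x)$. We evaluate both sums in (2) at $\zeta^\tau$.

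Consider a term in which some node of $\mathbf W$ is zero, and take the last such node. It is an ancestor of $\mathbf X\cup\mathbf Y$ but does not belong to that set, so it has a child among the ancestors. The district of this child is relevant, because its scope contains a node of $\mathbf W$. The child therefore lies in $\mathbf W\cup\mathbf X$ and is nonzero. By $(\ast)$, the term vanishes.

In the remaining terms, every factor is a coordinate of $\zeta^\tau$. Let $m$ be the number of nodes of $\mathbf X$ in relevant districts. Each node of $\mathbf W$ belongs to exactly one relevant district. So a term in which $j$ nodes of $\mathbf W$ take values in $\mathcal V_X$ carries the factor $\eta^{m+j}$. After dividing by $\eta^m$ and letting $\eta\to0$, only assignments of $\mathbf W$ to $\mathcal V_W\cup\{1\}$ remain.

By the second rule, such an assignment contributes only if, within each relevant scope, the nodes of $\mathbf W$ all lie in $\mathcal V_W$ or all equal $1$. Linked scopes share a node of $\mathbf W$, and chains of links reach $\mathbf Y$. Hence all of $\mathbf W$ lies in $\mathcal V_W$ in the sum $R$, and all of $\mathbf W$ equals $1$ in the sum $R'$. The single remaining term of $R'$ does not use $c^\star$, because $c^\star$ contains a symbol of $\mathcal V_W$. Therefore
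$$
\eta^{-m}R'(\zeta^\tau)\to1,\qquad
\eta^{-m}R(\zeta^\tau)\to\sum_{\mathbf v\in\mathcal V_W^{\mathbf W\setminus\mathbf Y}}\tau^{\nu(\mathbf v)} ,
$$
where $\nu(\mathbf v)$ counts the relevant districts whose cell is $c^\star$. We have $\nu(\mathbf v^\star)\ge1$, so the second limit is strictly increasing in $\tau$. Fix $\eta$ so small that $R/R'$ is defined at $\zeta^1$ and $\zeta^2$ and takes different values there.

*Step 5: actual models.* Pass to the coordinates $\theta=\Phi(\zeta)$, and regard $R$ and $R'$ as polynomials in $\theta$ through $\Psi$. By Step 3, $\Phi(\zeta^1)$ and $\Phi(\zeta^2)$ differ only outside $\mathcal B^{\rm src}$. By Step 4, $R/R'$ is not constant on the line through them. So for some $c\in\mathcal B\setminus\mathcal B^{\rm src}$, the polynomial
$$
G=R'\,\frac{\partial R}{\partial\theta_c}-R\,\frac{\partial R'}{\partial\theta_c}
$$
is not identically zero.

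By Theorem 3.2(a), the open set $\mathcal U=\operatorname{int}\mathcal K\cap\{G\ne0\}$ is dense in $\mathcal K$. Start at any point of $\mathcal U$ and vary $\theta_c$ slightly. The resulting points are realized by positive models. These models have the same source law, by Theorem 3.2(b). Among them, the ratio $P^\star(\mathbf y\mid\mathbf x)/P^\star(\mathbf y'\mid\mathbf x)=R/R'$ ranges over an interval.

Finally, Theorem 3.2(b) identifies $\mathcal S$ homeomorphically with the projection of $\mathcal K$ to $\mathbb R^{\mathcal B^{\rm src}}$. The projection of $\mathcal U$ is open and dense in this set. □

### A.3 Proof of Proposition 2.7

We first test whether a set $D$ that forms a single district of itself is intrinsic. Start from the source district $A\supseteq D$. While some node of $A\setminus D$ has no child in $A$, delete it and replace $A$ by the district containing $D$. If this ends at $A=D$, then $D$ is intrinsic.

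Suppose it stops at $A\supsetneq D$. Every set in a derivation of $D$ under Definition 2.3 must then contain $A$. Indeed, a deleted node lies outside $D$ and is childless, so it lies outside $A$, and $A$ remains within one district. Hence $D$ is not intrinsic.

A list of foldings can therefore be checked in polynomial time, and the problem is in NP by Theorem 2.5. A folding is determined by its bijection of bodies. There are at most $T^b$ candidates for each relevant district, which gives the time bound.

For hardness, take a directed graph on $k\ge3$ vertices. Use one hidden module without slots and one visible module with two hidden slots. The source has a hidden node for each vertex and a visible node for each edge, fed by its two endpoints in order. Build the target in the same way from the directed $k$-cycle. Ask for its whole law, with $q=s+3$.

No visible node has a child, so the intrinsic source sets are exactly the connected edge sets. The single target district is covered if and only if the graph has a Hamiltonian cycle. □

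### A.4 Proof of Theorem 3.3

**(a)** Let $D_0$ be a source district. Each ratio in the formula (1) for $Q[D_0]$ is the conditional law of a node given its predecessors, and it depends only on the scope of $D_0$. So $Q[D_0]$ is a product of at most $s$ ratios of marginals of the law of that scope. Use empirical frequencies for these laws.

By the multiplicative Chernoff bound, with probability at least $1-\delta$, all of the at most $Tq^s$ frequencies are correct within a factor $e^{\pm\xi}$, where $\xi=O(\sqrt{L/(\epsilon N)})$. Sums preserve this logarithmic error. Each use of the second identity in (1) multiplies it by at most $2s$, and at most $s$ uses reach any intrinsic set. Variables outside the final scope are fixed arbitrarily.

The estimate $\mu$ obtained from (2) thus satisfies $|\log(\mu/P^\star)|\le\beta$, where $\beta=2T(2s)^s\xi$. For fixed $\mathbf x$, apply Hoeffding's lemma to $\log(\mu/P^\star)$ under $P^\star(\cdot\mid\mathbf x)$. It gives $0\le-\mathrm{KL}+\beta^2/2$, which proves the bound.

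**(b) and (c).** Fix $\theta^0\in\operatorname{int}\mathcal K$, and vary only the $d$ coordinates in $\mathcal B^\star\setminus\mathcal B^{\rm src}$ near $\theta^0$. The source law is constant on this family. By Theorem 3.2(b), the target law is a positive polynomial function of these coordinates and has a smooth left inverse. The family is therefore regular, with nonsingular Fisher information $I$.

We use the local asymptotic minimax theorem [van der Vaart, 1998, Theorem 8.11]. In such a family, let $\psi$ be a differentiable parameter and $\ell$ a bowl-shaped loss. Then the worst-case value of $\mathbb E\,\ell(\sqrt n(\hat\psi-\psi))$ near $\theta^0$ is asymptotically at least $\mathbb E\,\ell(Z)$, where $Z\sim N(0,\dot\psi I^{-1}\dot\psi^{\top})$.

For (b), take $\theta^0\in\mathcal U$ and let $\psi$ be the query. The query depends only on $\theta_{\mathcal B^\star}$, so Step 5 of Section A.2 gives $\dot\psi\ne0$. By Pinsker's inequality and positivity, the risk is at least a constant times $\|\mu-\psi\|^2$ near $\theta^0$. This gives the lower bound. For the upper bound, the add-one estimator of the whole target law has expected divergence at most $q^T/(n+1)$. By the chain rule, this also bounds the risk for the query.

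For (c), take $\psi=\sqrt{P^\star}$. Then $I=4\dot\psi^\top\dot\psi$, so $\mathbb E\|Z\|^2=d/4$. Put $h=\|\sqrt{P^\star}-\sqrt\mu\|$. We always have $\mathrm{KL}(P^\star\|\mu)\ge h^2$. We also have $\mathrm{KL}(P^\star\|\mu)=(2+o(1))h^2$ as $h\to0$, uniformly near $\theta^0$. For each fixed $K$ it follows that
$$
n\,\mathrm{KL}(P^\star\|\mu)\ge(2-o(1))\min(nh^2,K),
$$
uniformly in $\mu$. Apply the minimax theorem to the truncated loss and let $K\to\infty$. This gives the bound $d/2$.

By Birch [1964], maximum likelihood is asymptotically normal with covariance $I^{-1}/n$ at an interior point of a positive multinomial family with a full-rank derivative and a continuous inverse. These conditions were checked above. A second-order expansion of the divergence gives the $\chi_d^2$ limit.

It remains to estimate $d$. Take an uncovered target district with scope size $s^\star$. Every injective assignment of nonzero symbols to its scope gives a basic target cell. By Step 1 of Section A.2, this is not a source cell. An isomorphism to a given cell determines the assignment, so each cell arises at most $T!$ times. Hence $d\ge(q-1)\cdots(q-s^\star)/T!$.

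For the upper bound, suppose $D$ folds onto $D^\star$ and $V$ has no child in $D^\star$. Then the preimage of $V$ in $D$ has no child in $D$. After deleting these two nodes, the folding restricts to foldings of the remaining districts. So all intrinsic subsets of a covered district are covered, and their cells are source cells. Only uncovered districts contribute to $d$, which gives $d\le T2^sq^{s^\star}$. □

### A.5 Proof of Proposition 3.4

Equations (2) and (3) express the source law as an explicit polynomial map $\pi(\zeta)$ and the query as an explicit rational map $\psi(\zeta)$. This holds for every $q\ge2$. Compute the ranks of the Jacobians of $\pi$ and of $(\pi,\psi)$ over the field of rational functions.

Suppose the ranks agree. By the Jacobian criterion, every entry of $\psi$ is algebraic over the field generated by the entries of $\pi$. It thus satisfies a polynomial equation whose coefficients are polynomials in $P^{\rm src}$, with leading coefficient not identically zero on $\mathcal S$. Wherever these leading coefficients are nonzero, the query has finitely many values. This set is open in $\mathcal S$, and it is dense by Lemma A.1.

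Suppose the ranks differ. By Lemma A.1, the interior points at which both ranks are maximal are dense among the realizable values of $\zeta$. At each such point, the constant rank theorem gives a curve on which $\pi$ is constant and $\psi$ is not. □

## B Related work

**Identification.** Districts, the identities (1) and the recursion defining intrinsic sets come from Tian and Pearl [2002]. Our notion of relevance corresponds to the reduction of conditional queries by Shpitser and Pearl [2006]. When each module is tied to one variable with fixed parents, a folding can only match a variable with itself, and Theorem 2.5 reduces to the classical form of the criterion. Jalaldoust et al. [2024] bound queries that fail the classical criterion.

**Shared mechanisms.** Identification with repeated mechanisms has also been studied for hierarchical models [Weinstein and Blei, 2024], for relational models [Ejaz and Bareinboim, 2026], and through symmetries [Rabel and Runge, 2026]. Sufficiency in Theorem 2.5 is a short consequence of the classical identities. The main contribution is necessity under arbitrary reuse, which to our knowledge is new.

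**Equality constraints.** Evans [2018] proved that discrete hidden-variable networks without sharing have the same dimension as their nested Markov models. Evans and Richardson [2019] parameterize the latter through intrinsic sets and a reference symbol. Theorem 3.2 is a counterpart for shared mechanisms. Our reference symbol depends on the slot labels, which lets one coordinate system serve every wiring.

**Homomorphism counts.** Step 1 of Lemma A.1 follows the method of Lovász [1967]. Step 2 adapts the argument of Erdős, Lovász and Spencer [1979] that densities of connected graphs vary independently. Kwiecień et al. [2022] use related linear algebra to decide determinacy of Boolean conjunctive queries under bag semantics. Their problem resembles ours when there are no visible slots.

## C Limitations

1. **Small vocabularies.** For $q<s+3$, folding remains sufficient but need not be necessary. Proposition 3.4 then decides generic finiteness, not uniqueness.
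2. **Exceptional source laws.** An uncovered query may still be determined at special source laws. We show that these form a nowhere dense set, but we do not classify them.
3. **Recorded variables.** Every vocabulary-valued source variable must be recorded, and hidden values never fill visible slots. A variable that is recorded in one source and omitted in another leads to a different problem [Lee and Bareinboim, 2020; Kivva et al., 2026], to which Theorem 2.5 does not apply.
4. **Structural knowledge.** The circuits are given and the hidden space is unrestricted. A known bound on its size can make further queries transportable.
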